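\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PG}{P_{\rm G}}
\newcommand{\PS}{P_{\rm S}}
\newcommand{\Pl}{\underline{P}_e}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\sG}{_{\rm G}}
\newcommand{\sS}{_{\rm S}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{On the Gap Between the Variance-Optimized Polyanskiy-Poor-Verd\'u Converse and Shannon's Cone Packing Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Polyanskiy-Poor-Verd\'u converse for the AWGN channel reduces to non-central chi-squared probabilities when its auxiliary distribution is Gaussian. For equal-power codes, the best auxiliary distribution gives Shannon's cone packing bound instead. We bound the distance between the two for every block-length $n\ge2$, code size $M>2$, and SNR. We first find the best Gaussian variance and write the resulting bound as a single integral. We then prove that, at equal codeword energy and code size, this bound lies strictly between Shannon's bounds in dimensions $n+\delta_n$ and $n+1$, where $\delta_n>0$ is explicit and tends to $1/4$. With $M$ treated as a real variable, both constants are optimal for every $n$. It follows that no auxiliary distribution can lower the variance-optimized bound on rate by as much as a fraction $1/n$. It also follows that the one-sided Student test with one extra degree of freedom is more powerful than every test of a normal mean with unknown variance, at any common level below $1/2$.
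\end{abstract}

\begin{IEEEkeywords}
Cone packing, Converse, Finite block-length regime, Hypothesis testing, Shannon theory.
\end{IEEEkeywords}

\section{Introduction}

The meta-converse of Polyanskiy, Poor, and Verd\'u (PPV) \cite{PPV} bounds the error probability of a code by that of a test between the channel output and an auxiliary distribution. In additive white Gaussian noise (AWGN) the usual auxiliary distribution is the capacity achieving one. Erseghe \cite{Erseghe} used a method of Temme \cite{Temme} to evaluate the resulting $\chi^2$ bound by single integrals. He stressed the value of this form in view of a claimed equivalence with Shannon's cone packing bound \cite{Shannon}. That equivalence, proved by Polyanskiy \cite{Saddle}, needs the best auxiliary distribution, which is not Gaussian. The distance between the two bounds is therefore exactly the room for improving the $\chi^2$ bound within the meta-converse.

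Earlier comparisons are numerical or asymptotic. Vazquez-Vilar \cite{VV} allowed other auxiliary variances and showed that the $\chi^2$ bound holds under a maximal-power constraint. In his examples it beats Shannon's bound in dimension $n+1$, the classical converse for that constraint. Yavas, Kostina, and Effros \cite{YKE} expanded these bounds up to the constant term, with an optimized variance; see also Taricco \cite{Taricco}, who extends cone packing asymptotically to maximal-power codes. Those constants order the bounds at fixed signal to noise ratio (SNR) and error probability, once $n$ is large enough. The question also has a history in statistics, since Shannon's cone is the rejection region of Student's $t$-test. Lehmann and Stein \cite{LS} showed that at levels below $\frac12$ the most powerful test is instead a ball, with a single least favorable variance. King \cite{King} compared the two tests numerically.

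Here we give a sharp comparison that holds for all $n\ge2$, all code sizes $M>2$, and all SNRs. Once the auxiliary variance is optimized, the remaining gap amounts to more than $\delta_n=\frac14+O(1/n)$ dimensions and to less than one dimension. Our starting point is a feature of the formulas in \cite{Erseghe}: the false alarm and missed detection probabilities share one saddle point. At the best variance, this saddle point turns out not to depend on the SNR. Both bounds then become distribution functions in the codeword amplitude, and their crossings can be counted.

Section~\ref{s:bounds} defines the bounds and Section~\ref{s:main} compares them. Section~\ref{s:app} draws the consequences for coding and for the $t$-test. The proofs are in the Appendix.

\section{The Converse Bounds}\label{s:bounds}

\subsection{Notation for the AWGN channel}

One of $M$ equally likely messages is mapped to a codeword $\mathbf x\in\mathbb R^n$, and the receiver observes $\mathbf y\sim\mathcal N(\mathbf x,\mathbf I_n)$. The rate is $R=\frac1n\log_2M$ and the average error probability is $P_e$. Unless stated otherwise, all codewords have the same amplitude
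\begin{equation}
\|\mathbf x\|=a=\sqrt{n\Omega}\,,
\end{equation}
where $\Omega>0$ is the SNR. Throughout, $n\ge2$ is an integer and $M>2$ is real. We write
\[
\alpha=1/M\,,\qquad p=n-1\,.
\]
\emph{Bounds in different dimensions are always compared at the same $a$ and $M$.} An extra dimension thus brings no extra energy.

We denote by $Q$ the Gaussian tail function and by $I_\nu$ the modified Bessel function. For real $f>0$, $\chi_f$ is a chi variable with $f$ degrees of freedom, whose mean is
\[
\mu_f=\sqrt2\,\Gamma(\tfrac{f+1}2)/\Gamma(\tfrac f2)\,.
\]
The variable $Z\sim\mathcal N(0,1)$ is independent of $\chi_f$.

\subsection{Gaussian auxiliary distributions}

For $v>0$ consider the hypotheses
\[
\mathcal H_1:\ \mathbf y\sim\mathcal N(\mathbf x,\mathbf I_n)\,,\qquad
\mathcal H_0:\ \mathbf y\sim\mathcal N(\mathbf 0,v\mathbf I_n)\,.
\]
Let $\Pl(v)$ be the least missed detection (MD) probability of a test whose false alarm (FA) probability is at most $\alpha$. The meta-converse \cite{PPV} states that $P_e\ge\Pl(v)$. The bound evaluated in \cite{Erseghe} is $\Pl(1+\Omega)$, and the best bound of this family is
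\begin{equation}\label{defG}
\PG(n)=\sup_{v>0}\Pl(v)\,.
\end{equation}

Let $F(c,r)$ be the standard Gaussian measure of a ball in $\mathbb R^n$ with radius $r$ and with center at distance $c$ from the origin. This is a non-central $\chi^2$ probability. For $v>1$ the Neyman-Pearson test selects $\mathcal H_1$ on a ball centered at $v\mathbf x/(v-1)$. If its radius is $r$, then
\begin{equation}\label{NP}
P_{\rm MD}=1-F(c,r)\,,\quad P_{\rm FA}=F(c\sqrt v,r/\sqrt v)\,,
\end{equation}
with $c=a/(v-1)$. The two arguments of $F$ have the same product $\xi=cr$ in both formulas. The common saddle point $\gamma$ of \cite{Erseghe} is given by $\sinh\gamma=n/(2\xi)$.

\subsection{Cone packing in real dimension}

For real $N>1$ put $f=N-1$ and define
\begin{equation}\label{defS}
\PS(N)=\Prob[k\chi_f-Z>a]\,,
\end{equation}
where $k>0$ is fixed by $\Prob[k\chi_f-Z\le0]=\alpha$. For integer $N$ this is the probability that the noise moves a codeword out of a circular cone of relative solid angle $1/M$ around it. Shannon's bound \cite{Shannon} is $P_e\ge\PS(n)$. By \cite[Sec.~VI-F]{Saddle}, $\PS(n)$ is the best bound the meta-converse gives for equal-power codes, over all auxiliary distributions.

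The following lemma collects standard facts and introduces the constant $\delta_n$.

\begin{lemma}\label{l:basic}
a) For $a>0$, $\PS(N)$ is continuous and strictly decreasing in $N$. b) The equation
\begin{equation}\label{deltan}
\frac{\mu_f^2}{f}=\frac{2n-2}{2n-1}\,,\qquad f=n-1+\delta_n\,,
\end{equation}
has a unique solution $\delta_n$. It satisfies $0<\delta_n<\frac12$ and $\delta_n=\frac14+O(1/n)$.\done
\end{lemma}

\section{Comparison of the Two Bounds}\label{s:main}

\subsection{Integral form}

For $\xi>0$ let
\begin{equation}\label{sm}
s=A(\xi)=\frac{I_{n/2}(\xi)}{I_{n/2-1}(\xi)}\,,\qquad m=\frac\xi s\,,
\end{equation}
and for $z>0$ let
\begin{equation}\label{kernel}
\varphi_\xi(z)=\tfrac m2\,s^{\frac n2}I_{\frac n2}(\xi)\,z^{\frac n2-2}(1+z)\,e^{-\frac m2(s^2z+1/z)}\,.
\end{equation}

\begin{theorem}\label{t:form}
Let $n\ge2$ and $M>2$. Each $\varphi_\xi$ is a probability density on $(0,\infty)$, and exactly one $\xi$ satisfies
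\begin{equation}\label{level}
\int_0^1\varphi_\xi(z)\,dz=\frac1M\,.
\end{equation}
With this $\xi$, for every $a>0$ the supremum in \eqref{defG} is attained only at the solution $v>1$ of
\begin{equation}\label{av}
a=\sqrt m\,\big(\sqrt v-1/\sqrt v\big)\,,
\end{equation}
and its value is
\begin{equation}\label{form}
\PG(n)=\int_v^\infty\varphi_\xi(z)\,dz\,.
\end{equation}
\done
\end{theorem}

The existence of a single least favorable variance is due to \cite{LS}. What we need is the explicit form \eqref{form}. Since \eqref{level} does not involve the SNR, one value of $\xi$ gives the whole error probability curve, with no further search over thresholds or variances.

\subsection{A two-sided inequality}

Our main result is the following.

\begin{theorem}\label{t:main}
For all $n\ge2$, $M>2$, and $a>0$,
\begin{equation}\label{main}
\PS(n+1)<\PG(n)<\PS(n+\delta_n)<\PS(n)\,.
\end{equation}
\done
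\end{theorem}

As an illustration take $n=2$, for which $\delta_2\approx0.13$. The choice $\xi=1$, $v=9$ corresponds to $M\approx13.6$ and $\Omega\approx9\,$dB. It gives $\PS(3)\approx0.098$, $\PG(2)\approx0.168$, and $\PS(2)\approx0.361$.

\subsection{Optimality of the constants}

By Lemma~\ref{l:basic} and Theorem~\ref{t:main}, there is a unique $\delta=\delta(n,M,\Omega)$ in $(\delta_n,1)$ with
\begin{equation}
\PG(n)=\PS(n+\delta)\,.
\end{equation}
This number measures the gap in dimensions, in the manner of the deficiency of Hodges and Lehmann \cite{HL}.

\begin{theorem}\label{t:sharp}
Fix $n\ge2$. Then: a) $\delta$ is strictly increasing in $\Omega$ for each $M>2$; b) the infimum of $\delta$ over real $M>2$ and $\Omega>0$ is $\delta_n$; c) $\delta\to1$ if $M\to\infty$ and $\Omega$ is chosen to keep $\PG(n)$ at a fixed value $\epsilon\in(0,1)$.\done
\end{theorem}

So neither constant in \eqref{main} can be improved, at any block-length. The two extremes are approached in the power limited and in the bandwidth limited regime, respectively.

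\subsection{On the method}

Equation \eqref{av} maps $v\in(0,\infty)$ increasingly onto $a\in\mathbb R$. Hence \eqref{form}, like \eqref{defS}, defines an analytic function of $a$ on the whole real line. Both functions decrease from $1$ to $0$, and both equal $1-\alpha$ at $a=0$. The difference
\begin{equation}
\Delta_d(a)=\PG(n)-\PS(n+d)
\end{equation}
therefore vanishes at $0$ and at $\pm\infty$. Negative amplitudes have no meaning for coding, but they let us locate all the zeros.

\begin{lemma}\label{l:zeros}
Let $0<d\le1$. Then $\Delta_d(a)<0$ for all sufficiently negative $a$. Counted with multiplicity, $\Delta_d$ has at most two real zeros, and only one if $d=1$.\done
\end{lemma}

\begin{lemma}\label{l:slope}
If $d=\delta_n$, then $\Delta_d'(0)<0$ for every $M>2$. If $\delta_n<d\le1$, then $\Delta_d'(0)>0$ for all $M$ close enough to $2$.\done
\end{lemma}

Comparing distributions by counting the crossings of their densities is a classical device \cite{KN}. So is the qualitative study of the Riccati equation for Bessel ratios (e.g., see \cite{Segura}), which we use for Lemma~\ref{l:slope}.

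\section{Application Examples}\label{s:app}

\subsection{Limits of the meta-converse}

Let $P_{\rm mm}(n)$ be the minimax meta-converse \cite[Theorem~27]{PPV} under the maximal-power constraint $\|\mathbf x\|\le a$. It is the MD probability of the best test of $p_xp_{y|x}$ against $p_xq_y$ at FA probability $\alpha$, maximized over $q_y$ and then minimized over $p_x$. For $q_y=\mathcal N(\mathbf 0,v\mathbf I_n)$ with $v\ge1$, the minimum over $p_x$ is $\Pl(v)$ \cite[Theorem~3 and its proof]{VV}.

\begin{corollary}\label{c:mm}
For $n\ge2$, $M>2$, and $a>0$,
\[
\PS(n+1)<\PG(n)\le P_{\rm mm}(n)\le\PS(n)\,.
\]
If $n\ge3$, then also $\PS(n)<\PG(n-1)$.\done
\end{corollary}

Thus \eqref{form} always beats the classical maximal-power converse $\PS(n+1)$. In the other direction, for $n\ge3$ and under either power constraint, no auxiliary distribution can raise the bound to the value that \eqref{form} takes with one channel use fewer.

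\subsection{Bounds on rate}

For $Q(a)<\epsilon<1$, let $M\sG$ and $M\sS$ be the values of $M$ at which $\PG(n)$ and $\PS(n)$ equal $\epsilon$. Let $\overline R\sG$ and $\overline R\sS$ be the corresponding rates. The condition on $\epsilon$ only excludes error probabilities that no code with more than two words can reach.

\begin{corollary}\label{c:rate}
For $n\ge2$, $\Omega>0$, and $Q(\sqrt{n\Omega})<\epsilon<1$,
\begin{equation}\label{rate}
\Big(1-\frac1n\Big)\overline R\sG<\overline R\sS<\overline R\sG\,.
\end{equation}
For fixed $n$ and $\epsilon$, $\overline R\sS/\overline R\sG\to1-1/n$ as $\Omega\to\infty$.\done
\end{corollary}

At $n=100$, for instance, cone packing lowers the rate bound $\overline R\sG$ by less than $1\%$ throughout this range.

\subsection{The capacity achieving variance}

The variance used in \cite{Erseghe} is optimal at exactly one SNR, and it cannot replace the optimal one in Theorem~\ref{t:main}.

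\begin{theorem}\label{t:fixed}
Fix $n\ge2$ and $M>2$, and let $m$ be as in Theorem~\ref{t:form}. Then: a) $\Pl(1+\Omega)=\PG(n)$ if and only if $\Omega=n/(m-n)$; b) if $R\le\frac18$, then for all large enough $\Omega$ we have $\Pl(1+\Omega)<\PS(N)$ for every $N>1$.\done
\end{theorem}

\subsection{Student's test}

Take $n$ independent $\mathcal N(\mu,\sigma^2)$ observations. Say that a test of $\mu=0$ has level $\alpha$ if its rejection probability under $\mu=0$ is at most $\alpha$ for every $\sigma$. The test need not be unbiased or invariant, and it may be designed for one particular alternative.

\begin{corollary}\label{c:t}
Let $n\ge2$, $0<\alpha<\frac12$, $\mu>0$, and $a=\sqrt n\,\mu/\sigma$. The largest power of a level $\alpha$ test at $(\mu,\sigma)$ is $1-\PG(n)$. This is strictly less than the power of the one-sided level $\alpha$ $t$-test with $n$ degrees of freedom and non-centrality $a$. In particular, it is less than the power of the $t$-test on $n+1$ observations.\done
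\end{corollary}

The ordinary $t$-test has $n-1$ degrees of freedom. So the advantage found in \cite{LS} is always worth less than one degree of freedom, and by Theorem~\ref{t:sharp} no smaller number works for all levels and alternatives.

\section{Conclusions}

For $n\ge2$ and $M>2$, the $\chi^2$ bound of \cite{Erseghe} is strictly improved, at all SNRs but one, by a change of variance that keeps its single-integral form. For equal-power codes, what remains to be gained from non-Gaussian auxiliary distributions lies between $\delta_n$ dimensions and one dimension, and both limits are sharp. These results concern the meta-converse. They do not assert that codes attain either bound.

\appendix

We first record some identities. Let $\boldsymbol\omega$ have density proportional to $e^{\xi\omega_1}$ on the unit sphere of $\mathbb R^n$. Then $A(\xi)$ is the mean of $\omega_1$ and $A'(\xi)$ is its variance, so $0<A<1$ and $A'>0$. The non-central chi density is
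\begin{equation}\label{Fr}
\partial_rF=r\,(r/c)^{\frac n2-1}e^{-\frac12(r^2+c^2)}I_{\frac n2-1}(cr)\,.
\end{equation}
When $c$ increases, the boundary point $c\mathbf e_1+r\boldsymbol\omega$ of the ball has normal speed $\omega_1$. Its Gaussian weight is proportional to $e^{-cr\omega_1}$. Hence
\begin{equation}\label{Fc}
\partial_cF=-A(cr)\,\partial_rF\,.
\end{equation}

A dot will denote differentiation in $\tau=\ln\xi$. Put $\eta=\xi A'/A>0$, so that
\begin{equation}\label{dots}
\dot s=\eta s\,,\qquad \dot m=(1-\eta)m\,.
\end{equation}
By the Bessel series, $1/m$ is the mean of $1/(2j+n)$ under weights proportional to $(\xi/2)^{2j}/(j!\,\Gamma(j+\frac n2))$, $j\ge0$. Its $\tau$-derivative is the covariance of $2j$ and $1/(2j+n)$, which is negative. Therefore
\begin{equation}\label{eta}
0<\eta<1\,,\qquad m>n\,,\qquad\lim_{\xi\to0}m=n\,.
\end{equation}
Finally, the Bessel recurrences give $A'=1-A^2-pA/\xi$, that is,
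\begin{equation}\label{ric}
m(1-s^2)=p+\eta\,.
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{l:basic}]
a) Continuity is clear. Let $f<f'$, with corresponding constants $k$ and $k'$, and write $(a+Z,\chi_{f'})=\rho\,(\cos\phi,\sin\phi)$. When $a=0$, $\rho$ and $\phi$ are independent. The likelihood ratio of $\phi$, for amplitude $a$ against amplitude $0$, is thus $e^{-a^2/2}\E[e^{a\chi_{f'+1}\cos\phi}]$, which is strictly decreasing in $\phi\in(0,\pi)$. So $\cot\phi\ge k'$ is the unique most powerful level $\alpha$ test based on $\phi$. Its MD probability is $\PS(f'+1)$.

If $V$ is an independent beta variable with parameters $\frac f2$ and $\frac{f'-f}2$, then $\sqrt V\chi_{f'}$ has the law of $\chi_f$. Hence $\cot\phi\ge k\sqrt V$ is a different, randomized, level $\alpha$ test based on $\phi$. Its MD probability $\PS(f+1)$ must be strictly larger.

b) The logarithmic derivative of $\mu_f^2/f$ is $\psi(\frac{f+1}2)-\psi(\frac f2)-\frac1f$, where $\psi$ is the digamma function. It is positive, because $\psi$ is strictly concave and $\psi(z+1)=\psi(z)+1/z$. This gives uniqueness. Watson's inequality \cite{Watson} states that $\mu_f^2>f-\frac12$ for $f\ge1$. Together with $\mu_p\mu_{p+1}=p$, it gives
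\[
\frac{\mu_p^2}p=\frac p{\mu_{p+1}^2}<\frac{p}{p+\frac12}<\frac{\mu_{p+1/2}^2}{p+\frac12}\,,
\]
so $\delta_n$ exists and lies in $(0,\frac12)$. Equation \eqref{deltan} reads $f-\mu_f^2=f/(2p+1)$. Inserting the Stirling expansion $\mu_f^2=f-\frac12+\frac1{8f}+O(f^{-2})$ yields $\delta_n=\frac14+O(1/n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:form}]
Fix $\xi$ and parametrize the hyperbola $cr=\xi$ by
\begin{equation}\label{hyp}
c=\sqrt{m/v}\,,\qquad r=s\sqrt{mv}\,,\qquad v>0\,.
\end{equation}
Then \eqref{av} reads $a=r/s-c$. By \eqref{Fc}, along the hyperbola we have $dF=\partial_rF\,(dr-s\,dc)=s\,\partial_rF\,da$. By \eqref{Fr}, $dF/da$ is therefore
\begin{equation}\label{gG}
g\sG(a)=\sqrt m\,s^{\frac n2}I_{\frac n2}(\xi)\,v^{\frac p2}e^{-\frac m2(s^2v+1/v)}\,.
\end{equation}
Multiplying by
\begin{equation}\label{dadv}
\frac{da}{dv}=\frac{\sqrt m\,(1+v)}{2v^{3/2}}
\end{equation}
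gives $dF/dv=\varphi_\xi(v)$. Since $F\to0$ as $v\to0$ and $F\to1$ as $v\to\infty$, $\varphi_\xi$ is a density, and $F(c,r)=\int_0^v\varphi_\xi$.

The left side of \eqref{level} is thus $F(\sqrt m,s\sqrt m)$. By \eqref{Fc} and \eqref{dots},
\begin{equation}\label{alphadot}
\frac d{d\tau}F(\sqrt m,s\sqrt m)=\sqrt m\,\dot s\,\partial_rF=\sqrt m\,\eta\,g\sG(0)>0\,.
\end{equation}
As $\xi\to0$ the radius $s\sqrt m$ tends to $0$, and so does $F$. As $\xi\to\infty$ we have $c=\sqrt m\to\infty$, while $c^2-r^2=p+\eta$ stays bounded. The ball is $\{\mathbf z:2cz_1\ge c^2-r^2+\|\mathbf z\|^2\}$, so $F\to\frac12$. Hence \eqref{level} has exactly one solution.

Now let $a>0$ and let $v$ solve \eqref{av}. Then $a/(v-1)$ is the $c$ of \eqref{hyp}. By \eqref{NP}, the Neyman-Pearson ball with the radius $r$ of \eqref{hyp} has FA probability $F(\sqrt m,s\sqrt m)=\alpha$. So $\Pl(v)=\int_v^\infty\varphi_\xi$.

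Under another variance $v/t^2$, the same ball has probability $F(t\sqrt m,ts\sqrt m)$. The $t$-derivative of this is $\sqrt m\,(s-A(t^2\xi))\,\partial_rF$, which is positive for $t<1$ and negative for $t>1$. For $t\ne1$ the FA probability is therefore below $\alpha$. The ball can then be enlarged, so $\Pl(v/t^2)<\Pl(v)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:zeros}]
Put $f=p+d$ and $L=k^2/(1+k^2)$. Primes denote derivatives in $a$. We have $\Delta_d'=g\sS-g\sG$, where $g\sS$ is the density of $k\chi_f-Z$. Let
\[
h\sS=a+(\ln g\sS)'\,,\qquad h\sG=a+(\ln g\sG)'\,.
\]

1) \emph{A Riccati equation for the cone.} By convolution,
\[
g\sS(a)\propto e^{-a^2/2}\int_0^\infty z^{f-1}e^{az-z^2/(2L)}\,dz\,.
\]
So $h\sS$ and $h\sS'$ are the mean and the variance of $z$ under the normalized integrand. Integrating the derivative of $z^fe^{az-z^2/(2L)}$ shows that the second moment is $L(f+ah\sS)$. Hence
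\begin{equation}\label{ricS}
h\sS'=L(f+ah\sS)-h\sS^2\,.
\end{equation}
Rescaling $z$ by $|a|$ also shows that $|a|h\sS\to f$ as $a\to-\infty$.

2) \emph{The defect of the ball in this equation.} Define
\[
J=L(f+ah\sG)-h\sG^2-h\sG'\,.
\]
Write $b=p+\eta$ and $u=1/(1+v)\in(0,1)$, so that $vu=1-u$. From \eqref{gG}, \eqref{dadv}, and \eqref{ric},
\begin{align*}
h\sG&=\frac{pv+m(1-s^2)v^2}{\sqrt{mv}\,(1+v)}=\sqrt{v/m}\;(b-\eta u)\,,\\
mh\sG'&=(1-u)(b+\eta u-2\eta u^2)\,,\\
ah\sG&=(v-1)(b-\eta u)\,.
\end{align*}
In particular $|a|h\sG\to p$ as $a\to-\infty$. Set
\begin{align*}
U&=f+ah\sG=d+v(b-2\eta u)\,,\\
B&=(p-\eta^2)u+\eta(3+\eta)u^2-2\eta u^3\,.
\end{align*}
Expanding gives $m(h\sG^2+h\sG')=bv(b-2\eta u)+b-B$. With the constant $\ell=mL-b$, this means
\begin{equation}\label{J}
mJ=\ell U+B-(1-d)b\,.
\end{equation}
As $a\to-\infty$ we have $U\to d$ and $B\to b$, so $J\to dL>0$.

3) \emph{Zeros of $J$.} Since $p\ge1>\eta>0$,
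\begin{align*}
dU/dv&=b-2\eta u^2>0\,,\\
dB/du&=p-\eta^2+2\eta^2u+6\eta u(1-u)>0\,.
\end{align*}
So $U$ is positive and increasing in $a$, and $B$ is positive and decreasing in $a$. There are three cases.
\begin{itemize}
\item If $\ell\le0$, then $J'<0$, and $J$ has at most one zero.
\item If $\ell>0$ and $d=1$, then $J>0$.
\item If $\ell>0$ and $d<1$, then $umJ$ is a quartic polynomial in $u$ with leading coefficient $-2\eta$. It equals $\ell b>0$ at $u=0$ and $mdL>0$ at $u=1$. It thus has a root below $0$ and a root above $1$, and at most two in between.
\end{itemize}
Write $\mathcal Z$ for the number of real zeros with multiplicity. We have shown that $\mathcal Z(J)\le2$, and that $\mathcal Z(J)\le1$ if $d=1$.

4) \emph{Zeros of $\Delta_d$.} Let $D=h\sS-h\sG=(\ln(g\sS/g\sG))'$. As $a\to-\infty$ we have $D\sim d/|a|$, so $g\sS/g\sG\to0$. Hence $\Delta_d<0$ near $-\infty$.

By \eqref{ricS}, $D'+(h\sS+h\sG-La)D=J$. Multiplying $D$ by a positive integrating factor gives a function $\tilde D$ whose derivative is $J$ times that factor. Near $-\infty$, $\tilde D$ is positive and increasing. So $J$ has a zero strictly before the first zero of $\tilde D$, if there is one, in addition to those supplied by Rolle's theorem. Thus $\mathcal Z(D)\le\mathcal Z(J)$.

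Rolle's theorem for $\ln(g\sS/g\sG)$ gives $\mathcal Z(\Delta_d')\le\mathcal Z(D)+1$. Since $\Delta_d$ vanishes at $\pm\infty$, it also gives $\mathcal Z(\Delta_d)+1\le\mathcal Z(\Delta_d')$. Altogether $\mathcal Z(\Delta_d)\le\mathcal Z(J)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:slope}]
Let $f=p+d$ and $\kappa=f/\mu_f^2$. By the proof of Lemma~\ref{l:basic}, $\kappa=1+\frac1{2p}$ if $d=\delta_n$, and $\kappa$ is smaller if $d>\delta_n$. For each bound let $\beta$ be its density at the origin, $g\sS(0)$ or $g\sG(0)$. As $M$ varies, each bound traces a curve $(\alpha,\beta)$. We compare these curves at equal $\beta$, using
\[
w=-\ln(2\pi\beta^2)\,,\qquad\Lambda=(d\beta/d\alpha)^2\,.
\]

1) \emph{The two curves.} For the cone, $\alpha=\E[Q(k\chi_f)]$, and
\[
\beta=\frac{(1+k^2)^{-\frac f2}}{\sqrt{2\pi}}\,,\qquad
\frac{d\alpha}{dk}=-\frac{\mu_f(1+k^2)^{-\frac{f+1}2}}{\sqrt{2\pi}}\,.
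\]
It follows that
\begin{equation}\label{LS}
\Lambda\sS=\kappa f(1-e^{-w/f})\,,\qquad\frac{d\Lambda\sS}{dw}+\frac{\Lambda\sS}f=\kappa\,.
\end{equation}

For the ball put $q=p+\frac12(1+\eta)$. The $\tau$-derivative of $\ln I_{n/2}(\xi)$ is $m-\frac n2$. So \eqref{gG} at $v=1$, with \eqref{dots} and \eqref{ric}, gives
\[
\dot\beta/\beta=\tfrac12(1+\eta)(p+\eta)-\tfrac12p(1-\eta)=\eta q\,.
\]
By \eqref{alphadot}, $\dot\alpha=\sqrt m\,\eta\beta$. Hence
\begin{equation}\label{LG}
\Lambda\sG=q^2/m\,,\qquad\dot w=-2\eta q\,.
\end{equation}
As $\xi\to\infty$ we use the expansion
\[
I_\nu(\xi)=\frac{e^\xi}{\sqrt{2\pi\xi}}\Big(1-\frac{4\nu^2-1}{8\xi}+O(\xi^{-2})\Big)\,.
\]
It gives $s=1-\frac p{2\xi}+O(\xi^{-2})$, then $\eta\to0$ by \eqref{ric}, and
\[
\sqrt{2\pi}\,\beta=s^{\frac p2}e^{-\frac m2(1-s)^2}\Big(1-\frac{n^2-1}{8\xi}+O(\xi^{-2})\Big)\,.
\]
So $w\sim p(p+\frac12)/\xi$ and $\Lambda\sG\sim(p+\frac12)^2/\xi$, that is,
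\begin{equation}\label{small}
\Lambda\sG\sim\big(1+\tfrac1{2p}\big)w\qquad(w\to0)\,.
\end{equation}

Both curves increase from $(0,0)$ to $(\frac12,\beta_0)$, where $\beta_0=1/\sqrt{2\pi}$. The function $T(\beta)=\alpha\sG(\beta)-\alpha\sS(\beta)$ therefore vanishes at $0$ and at $\beta_0$, and
\begin{equation}\label{T}
dT/d\beta=\Lambda\sG^{-1/2}-\Lambda\sS^{-1/2}\,.
\end{equation}
Because $\alpha\sS$ is increasing, $\Delta_d'(0)=g\sS(0)-g\sG(0)$ has the sign of $T(g\sG(0))$.

If $d>\delta_n$, then \eqref{LS} and \eqref{small} give $\Lambda\sG>\Lambda\sS$ for small $w$. So $T>0$ near $\beta_0$, which proves the second claim. From now on $d=\delta_n$, and we must show that $T<0$.

2) \emph{Reduction to one function.} Differentiating \eqref{ric} gives
\[
\dot\eta=-\eta\zeta\,,\qquad\zeta=2m-(1+\eta)(p+\eta)/\eta\,.
\]
Differentiating once more gives
\begin{equation}\label{zeta}
\eta\dot\zeta=(1-\eta^2)(p+\eta)-(p-\eta)\zeta\,.
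\end{equation}
From \eqref{LG},
\[
\frac{d\Lambda\sG}{dw}=\frac{q(1-\eta)+\eta\zeta}{2\eta m}=1+\frac1m\Big(\frac{1-\eta^2}{4\eta}-q\Big)\,.
\]
Combining this with \eqref{LS} and $\kappa=1+\frac1{2p}$, we obtain
\begin{equation}\label{H}
\frac d{dw}\Big[e^{w/f}(\Lambda\sG-\Lambda\sS)\Big]=-\frac{e^{w/f}}{4pm}\,H\,,
\end{equation}
where
\[
H=\zeta-\theta(\eta)\,,\qquad\theta(\eta)=\frac{4pq(q-f)}f-n(1+\eta)\,.
\]
Since $q>p+\frac12>f$,
\begin{equation}\label{theta}
\theta'(\eta)=2p\,(2q/f-1)-n>p-1\,.
\end{equation}

3) \emph{At every zero of $H$ we have $\dot H>0$.} We use the following principle. Suppose that $\dot Y+KY\ge0$ on $\mathbb R$, with $K\ge0$ continuous, and that $Y$ has a nonnegative limit at $-\infty$. Then $Y\ge0$. Indeed $Ye^{\int K}$ is nondecreasing, so $Y(\tau_0)<0$ would force $Y(\tau)\le Y(\tau_0)$ for all $\tau<\tau_0$.

As $\tau\to-\infty$, \eqref{eta} and \eqref{ric} give $\eta\to1$ and $\zeta\to0$. The principle, applied to \eqref{zeta}, gives $\zeta\ge0$. In fact $\zeta>0$, because \eqref{zeta} would make $\dot\zeta$ positive at a zero. So $\dot\eta<0$.

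Let $p\ge2$. Define $K=(p-\eta-\eta^2)/\eta>0$ and
\[
X(\eta)=1-\frac{(p-2)\eta(1+\eta)}{p-\eta-\eta^2}\,,\qquad Y=X(\eta)-(\zeta-\eta)\,.
\]
Equation \eqref{zeta} becomes $\dot\zeta-\dot\eta=KY$. As $X$ is nonincreasing in $\eta$, we get $\dot Y+KY=X'(\eta)\dot\eta\ge0$. The limit of $Y$ at $-\infty$ is $2$ if $p=2$ and $0$ if $p>2$. Hence $Y\ge0$, and by \eqref{theta},
\[
\dot H=KY+(\theta'(\eta)-1)\,\eta\zeta>0\,.
\]

Let $p=1$. Since $f>1$, we have $\theta<4q(q-1)-2(1+\eta)=(1+\eta)^2$. At a zero of $H$ we have $\zeta=\theta$, so \eqref{zeta} and \eqref{theta} give
\[
\eta\dot H=(1-\eta)\big[(1+\eta)^2-\theta\big]+\eta^2\zeta\,\theta'(\eta)>0\,.
\]

4) \emph{Conclusion.} By step 3, $H$ has at most one zero, where it passes from negative to positive as $\tau$ grows. Recall that $w$ decreases with $\tau$. By \eqref{H}, the function $e^{w/f}(\Lambda\sG-\Lambda\sS)$, which starts from $0$ at $w=0$, first strictly decreases and then strictly increases in $w$, either phase being possibly absent. So there is $w_0\in[0,\infty]$ such that $\Lambda\sG<\Lambda\sS$ for $0<w<w_0$ and $\Lambda\sG>\Lambda\sS$ for $w>w_0$. By \eqref{T}, $T$ first strictly decreases and then strictly increases in $\beta$. It vanishes at both ends, so $T<0$ on $(0,\beta_0)$.
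\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:zeros}, $a=0$ is the only zero of $\Delta_1$, and it is simple. Since $\Delta_1$ is negative near $-\infty$, it is positive for $a>0$. This is the first inequality.

For $d=\delta_n$, Lemma~\ref{l:slope} shows that $\Delta_d$ is positive just to the left of $0$ and negative just to the right. Being negative near $-\infty$, it has a zero in $(-\infty,0)$. With the zero at the origin, this exhausts the count of Lemma~\ref{l:zeros}. So $\Delta_d<0$ for all $a>0$, which is the second inequality. The third follows from Lemma~\ref{l:basic}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:sharp}]
By Lemma~\ref{l:basic}, for $a>0$ the sign of $\Delta_d(a)$ is that of $d-\delta$.

a) Let $d$ be the value of $\delta$ at an amplitude $a_1>0$. By Lemma~\ref{l:zeros}, $0$ and $a_1$ are the only zeros of $\Delta_d$, and both are simple. The successive signs of $\Delta_d$ are therefore $-,+,-$. Hence $\delta>d$ for $a>a_1$.

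b) Let $\delta_n<d\le1$. By Lemma~\ref{l:slope}, $\Delta_d(a)>0$ if $M$ is close to $2$ and $a>0$ is then taken small. At such a point $\delta<d$.

c) As $M\to\infty$ we have $\xi\to0$, $s\to0$, and $m\to n$. Write $\asymp$ for equality up to positive factors bounded away from $0$ and $\infty$. Then $\alpha=F(\sqrt m,s\sqrt m)\asymp s^n$. If $a=r_0/s$ with $r_0>0$ fixed, then in \eqref{hyp} we have $c\to0$ and $r=s(a+c)\to r_0$. So $\PG(n)\to\Prob[\chi_n>r_0]$. Since $\PG(n)$ decreases in $a$, the condition $\PG(n)=\epsilon$ forces
\begin{equation}\label{growthG}
a\asymp1/s\asymp M^{1/n}\,.
\end{equation}
For the cone, $\Prob[\chi_f\le t]/t^f$ is bounded on $t>0$ and has a positive limit at $0$. Thus $\alpha=\Prob[\chi_f\le Z/k]$ gives
\begin{equation}\label{growthS}
k\asymp M^{1/f}\,.
\end{equation}
If $0<d<1$, then $f=p+d<n$ and $a/k\to0$. So $\PS(n+d)=\Prob[\chi_f>(a+Z)/k]\to1$, and eventually $\delta>d$.
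\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{c:mm}]
The optimal variance exceeds $1$, so the result quoted from \cite{VV} gives $\PG(n)\le P_{\rm mm}(n)$. Restricting $p_x$ to the sphere $\|\mathbf x\|=a$ gives $P_{\rm mm}(n)\le\PS(n)$ by \cite{Saddle}. The strict inequalities are Theorem~\ref{t:main} at block-lengths $n$ and $n-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{c:rate}]
As $M$ runs over $(2,\infty)$, $k$ runs over $(0,\infty)$, and $\PS(N)$ increases continuously from $Q(a)$ to $1$. The bound $\PG(n)$ is continuous in $M$ by Theorem~\ref{t:form}, and has the same limits by \eqref{main}. It is strictly increasing, being an attained maximum of strictly increasing functions. So $M\sG$ and $M\sS$ are well defined, as is the solution $M'$ of $\PS(n+1)=\epsilon$. Theorem~\ref{t:main} gives $M\sS<M\sG<M'$.

Let $k$ and $k'$ be the constants in \eqref{defS} that give error probability $\epsilon$ in dimensions $n$ and $n+1$. Then $k'\le k$, because $\chi_n$ is stochastically larger than $\chi_{n-1}$. Craig's formula \cite{Craig} states that $2Q(t)=\E[e^{-t^2/(2\sin^2\phi)}]$ for $t\ge0$, with $\phi$ uniform on $(0,\frac\pi2)$. Hence $2\E[Q(k\chi_f)]=\E[W^f]$, where $W=(1+k^2/\sin^2\phi)^{-1/2}$. By Jensen's inequality,
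\[
\frac2{M\sG}>\frac2{M'}\ge\E[W^n]\ge\E[W^{n-1}]^{\frac n{n-1}}=\Big(\frac2{M\sS}\Big)^{\frac n{n-1}}.
\]
Taking logarithms proves \eqref{rate}.

If $a\to\infty$ with $\epsilon$ fixed, then $k\asymp a$, so $M\sS\asymp a^{n-1}$ by \eqref{growthS}. Therefore $M\sG\to\infty$, and $M\sG\asymp a^n$ by \eqref{growthG}. This gives the limit.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:fixed}]
a) By Theorem~\ref{t:form}, equality holds exactly when $v=1+\Omega$ solves \eqref{av}. This means $n\Omega=m\Omega^2/(1+\Omega)$, that is, $\Omega=n/(m-n)$. This value is positive by \eqref{eta}.

b) The Chernoff bound with parameter $\frac12$ gives
\[
F(\sqrt n,\sqrt n)\le(\sqrt e/2)^{n/2}<2^{-n/8}\le\alpha\,.
\]
So the solution $r_0$ of $F(\sqrt n,r_0)=\alpha$ satisfies $r_0^2>n$. Take $v=1+\Omega$ in \eqref{NP}, with $P_{\rm FA}=\alpha$, and let $\Omega\to\infty$. Then $c\to0$, $c\sqrt v\to\sqrt n$, and $r/\sqrt v\to r_0$. Hence
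\[
\Pl(1+\Omega)\le\Prob[\chi_n>r-c]=e^{-\frac12(r_0^2+o(1))\Omega}\,.
\]
This is eventually below $Q(\sqrt{n\Omega})$, which by \eqref{defS} is below $\PS(N)$ for every $N>1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{c:t}]
Rescale so that the alternative has $\sigma=1$. It is then $\mathcal N(\mathbf x,\mathbf I_n)$ with $\|\mathbf x\|=a$. A level $\alpha$ test has FA probability at most $\alpha$ for every $v$, so its power is at most $1-\PG(n)$. The ball in the proof of Theorem~\ref{t:form} has level $\alpha$ and attains this value. The one-sided $t$-test with $f$ degrees of freedom and non-centrality $a$ has power $1-\PS(f+1)$, so Theorem~\ref{t:main} gives the strict inequality. With $n+1$ observations the non-centrality grows to $\sqrt{n+1}\,\mu/\sigma$, which increases the power further.
\end{IEEEproof}

\end{document}
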